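\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\trans{^{\sf T}}
\def\pr{\mathsf{P}}
\def\Ex{\mathbb{E}}
\def\Prob{\mathbb{P}}

\begin{document}

\title{A Short Proof of False Discovery Control for Decorrelating and Debiasing in High-Dimensional Confounded Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Ma and Xia proposed a procedure for testing all coefficients of a high-dimensional linear model with latent confounders, and proved that it controls the false discovery proportion and rate asymptotically. Their argument rests on entrywise factor estimation bounds, a leave-one-out construction and a Cram\'er-type moderate deviation theorem. This paper gives a short, self-contained proof that uses none of the three. Two identities from the singular value decomposition control the confounding effect. Lindeberg's replacement argument, applied to a logistic test function, gives a Gaussian approximation with small relative error. One Hermite expansion handles the dependence among the statistics. The proof dispenses with two of the original assumptions and weakens three rate conditions. The accompanying normality and power theorems follow in a few lines.
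\end{abstract}

\section{Introduction}\label{sec:intro}

Unrecorded variables, such as batch effects in genomic studies, can influence a response and many of its predictors at once. A standard description of this situation is
\begin{equation}\label{model}
Y=X\beta+H\phi+\xi,\qquad X=H\Psi+E,
\end{equation}
where $Y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$ are observed and the confounders $H\in\mathbb R^{n\times q}$ are not. The task is to test the $p$ hypotheses $\beta_j=0$ while controlling the false discovery proportion (FDP) and its mean, the false discovery rate (FDR).

\citet{smx}, henceforth SMX, project out the leading $q$ principal components of $X$, debias an initial estimator, and threshold the resulting statistics. Their main result, Theorem 3, states that this procedure controls the FDP and FDR asymptotically. The present article gives a simpler proof of that theorem. All numbered references to SMX are to the arXiv version.

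\subsection{Connections to Existing Works}

Debiasing by node-wise Lasso is due to \citet{zhang2014} and \citet{van2014}. For model \eqref{model}, \citet{cevid2020} study estimation after a spectral transformation, and \citet{guo2022} obtain inference on one coefficient. Column-wise error bounds for principal component residuals appear in \citet{fan2013}, and related score bounds in \citet{fan2024} and \citet{beyhum2023}. The thresholding rule is a truncated form of that of \citet{bh1995}. \citet{liu2013} analyzes it through second moments of exceedance counts on a grid of thresholds, and we keep that plan.

The closest work is SMX, which contains the only earlier proof of the theorem that we know. As described in their main text, it bounds the error of the decorrelated design entrywise (Proposition 1). It then analyzes the node-wise Lasso with the help of a leave-one-out projection (Proposition 2 and Lemma 10), and it establishes a new Cram\'er-type approximation (Lemma 7).

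\subsection{Challenges of Dependence}

Dependence enters twice. First, the projection is computed from $X$, so it depends on every vector to which it is applied. Second, the test statistics are correlated and not Gaussian. Their tails must be approximated with small relative error at probabilities of order nearly $1/p$. Correlation matters even for Gaussian statistics: the two-sided Benjamini--Hochberg procedure can exceed its level \citep{dobriban2026}, and the general bound of \citet{wei2026} is of order $\alpha\log(1/\alpha)$ at level $\alpha$.

\subsection{Our Contributions}

We treat the first difficulty by deterministic matrix inequalities, in the spirit of \citet{wedin1972}. They show that each column of the decorrelated design is close to the corresponding column of $E$ in Euclidean norm. This is enough for the usual Lasso argument of \citet{bickel2009}, and it requires no decoupling.

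For the second, we replace the indicator of a tail by a logistic function. Its derivatives are bounded by multiples of the function itself, so each step of the replacement argument of \citet{lindeberg1922} changes an expectation by a \emph{factor} close to one. Lindeberg's method has been used with ratios of moment generating functions by \citet{el2017}, and with soft maxima by \citet{chatterjee2006} and \citet{cck2013}. Once the variables are Gaussian, all covariances are bounded at once by the Hermite argument of \citet{gebelein1941}. Hermite expansions are familiar in Gaussian multiple testing \citep{schwartzman2011,delattre2016}, and \citet{shang2026} combine them with a geometric grid.

The outcome, Theorem \ref{thm:fdr}, contains Theorem 3 of SMX; Remarks \ref{rem:ass} and \ref{rem:rates} compare the hypotheses. The proof uses no result of SMX, and its outside inputs are the textbook facts in Section \ref{app:tools}. Their finite-sample FDR bound is a separate statement that we neither use nor revisit.

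\subsection{Outline of the Paper}

Section \ref{sec:model} recalls the model and the procedure. Section \ref{sec:stat} gives a uniform expansion of the test statistics, and Section \ref{sec:test} turns to false discovery control and power. Complete proofs are in Appendix \ref{app}.

\section{Model and Algorithm}\label{sec:model}

Throughout, $L=\log p$ and $[p]=\{1,\ldots,p\}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $A_k$ for the $k$th column of a matrix $A$, and $\Lambda_k(A)$ for its $k$th largest singular value. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the constants in the assumptions. The relation $a\lesssim_\pr b$ means that this holds with probability tending to one as $n\to\infty$. Finally, $G(t)=2\{1-\Phi(t)\}$ for $t\in\mathbb R$, where $\Phi$ is the standard normal distribution function.

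\subsection{Model Description}

In \eqref{model}, the arrays $H$, $E$ and $\xi$ are independent, and each has i.i.d.\ centered rows. The covariances of the rows are $I_q$, $\Sigma_E$ and a fixed $\sigma^2>0$, respectively, and $1\le q<\min(n,p)$. The parameters $\beta,\phi,\Psi$ are deterministic. Let $\Omega=(\omega_{jk})=\Sigma_E^{-1}$. Let $s$ be the largest number of nonzero entries in a column of $\Omega$, and $s_0$ the number of nonzero entries of $\beta$. With $e_j$ the $j$th coordinate vector, put
\[
v_j=\Omega e_j/\omega_{jj},\qquad \eta_j=Ev_j,\qquad b=\Psi\trans(\Psi\Psi\trans)^{-1}\phi .
\]
Thus $\eta_j$ is the population residual of $E_j$ on the other columns of $E$, and
\begin{equation}\label{ident}
\Sigma_Ev_j=e_j/\omega_{jj},\qquad H\phi=Xb-Eb .
\end{equation}

\subsection{Outline of the Algorithm}

The procedure of SMX takes initial estimators $\widehat\beta,\widehat\sigma$, penalties $\lambda_j$ and a level $\alpha\in(0,1)$.

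\begin{enumerate}
\item \textbf{Decorrelating.} Let $P$ be the projection onto the top $q$ left singular vectors of $X$. Set $F=I_n-P$ and $W=FX$.

\item \textbf{Debiasing.} Let $D$ be diagonal with entries $d_k=\|W_k\|/\sqrt n$. Let $\widehat v_j$ minimize
\begin{equation}\label{lasso}
\|Wv\|^2+2n\lambda_j\|Dv\|_1
\end{equation}
over vectors $v$ whose $j$th coordinate is $1$. This is the node-wise Lasso, with coefficient vector $\widehat\gamma_j=-(\widehat v_j)_{-j}$. Set
\[
z_j=W\widehat v_j,\qquad
\overline\beta_j=\widehat\beta_j+\frac{z_j\trans(FY-W\widehat\beta)}{z_j\trans W_j}.
\]

\item \textbf{Test statistics.} Set $\tau_j=\sqrt n/\|z_j\|$ and $T_j=\sqrt n\,\overline\beta_j/(\widehat\sigma\tau_j)$.

\item \textbf{Simultaneous inference.} With $R(t)=\#\{j:|T_j|\ge t\}$ and $t_p=\sqrt{2L-2\log L}$, set
\begin{equation}\label{that}
\widehat t=\inf\big\{t\in[0,t_p]:\ pG(t)\le\alpha\,(R(t)\vee1)\big\},
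\end{equation}
or $\widehat t=\sqrt{2L}$ if the set is empty. Reject $\beta_j=0$ when $|T_j|\ge\widehat t$.
\end{enumerate}
The error measures are
\[
\mathrm{FDP}=\frac{\#\{j:\beta_j=0,\ |T_j|\ge\widehat t\,\}}{R(\widehat t\,)\vee1},\qquad \mathrm{FDR}=\Ex(\mathrm{FDP}).
\]

\section{Properties of the Test Statistics}\label{sec:stat}

\subsection{Assumptions}

\begin{assumption}\label{a1}
The eigenvalues of $\Sigma_E$ lie in $[C_E^{-1},C_E]$. The rows of $E\Sigma_E^{-1/2}$ and of $H$ have bounded sub-Gaussian norms.
\end{assumption}

\begin{assumption}\label{a2}
The entries of $\Psi$ are bounded, and $\Lambda_q(\Psi)\asymp\Lambda_1(\Psi)\asymp\sqrt p$.
\end{assumption}

\begin{assumption}\label{a3}
For a constant $\kappa_0>0$, with probability tending to one, $\|Wx\|\ge\kappa_0\sqrt n\,\|x_S\|$ for all $S\subset[p]$ and $x\in\mathbb R^p$ such that $|S|\le s$ and $\|x_{S^c}\|_1\le8C_E\|x_S\|_1$.
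\end{assumption}

\begin{assumption}\label{a4}
$\|\xi_i\|_{\psi_2}\lesssim1$ and $\|\phi\|^2\lesssim L$.
\end{assumption}

\begin{assumption}\label{a5}
$\|\widehat\beta-\beta\|_1=O_\pr(qs_0\sqrt{L/n})$ and $|\widehat\sigma-\sigma|=O_\pr(n^{-1/2}+qs_0L/n)$.
\end{assumption}

\begin{assumption}\label{a6}
We have $n\lesssim p$, $q\lesssim L$ and $L=o(n)$. Uniformly in $j$, $C_\lambda\sqrt{L/n}\le\lambda_j\lesssim\sqrt{L/n}$, where $C_\lambda$ is a sufficiently large constant.
\end{assumption}

\begin{remark}\label{rem:ass}
Assumptions \ref{a1}, \ref{a2}, \ref{a4} and \ref{a5} are Assumptions 1, 2, 5 and 6 of SMX. Assumption \ref{a3} follows from their Assumption 3, which concerns a larger cone. We do not use their Assumption 4 (independence of $\eta_j$ and the other columns of $E$) or Assumption 7 (partial correlations bounded away from $\pm1$).

In their theorems SMX write the choice of penalty as $\lambda_j\asymp\sqrt{L/n}$. The lower bound with a suitable constant $C_\lambda$ is imposed in their Proposition 2, and we read their notation accordingly. Section \ref{app:lambda} shows that their intermediate results require this reading. We claim nothing for smaller penalties.
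\end{remark}

\subsection{Step 1: Decorrelating}

The first result lists all the bounds that we need on the decorrelated design.

\begin{proposition}\label{prop:design}
Under Assumptions \ref{a1}, \ref{a2}, \ref{a4} and \ref{a6},
\[
\text{\rm(i)}\ \max_k\|W_k-E_k\|\lesssim_\pr\sqrt L,\qquad
\text{\rm(ii)}\ \max_{j\ne k}|\eta_j\trans W_k|\lesssim_\pr\sqrt{nL},\qquad
\text{\rm(iii)}\ \|Wb\|\lesssim_\pr\sqrt{L/n}.
\]
\end{proposition}

\subsection{Step 2: Debiasing}

Parts (i) and (ii) yield the usual prediction bound for the node-wise Lasso. No bound on the error of its coefficients will be needed.

\begin{proposition}\label{prop:lasso}
Under Assumptions \ref{a1}--\ref{a4} and \ref{a6},
\[
\max_j\|z_j-\eta_j\|\lesssim_\pr\sqrt{sL},\qquad \max_{j\ne k}|z_j\trans W_k|\lesssim_\pr\sqrt{nL}.
\]
\end{proposition}

\subsection{Step 3: Expanding the Test Statistics}

Together with part (iii), this reduces the statistics to sums of i.i.d.\ variables. Define
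\[
U_j=\frac{\sqrt{\omega_{jj}}}{\sigma\sqrt n}\,\eta_j\trans\xi,\qquad
\rho_n=\frac{(qs_0+\sqrt s)L}{\sqrt n}.
\]

\begin{theorem}\label{thm:exp}
Under Assumptions \ref{a1}--\ref{a6}, if $\rho_n=o(\sqrt L)$, then
\[
\max_j\left|\frac{\widehat\sigma\tau_j}{\sigma\sqrt{\omega_{jj}}}-1\right|=O_\pr\!\left(\frac{\rho_n}{\sqrt L}\right),\qquad
\max_j\left|\frac{\sqrt n(\overline\beta_j-\beta_j)}{\widehat\sigma\tau_j}-U_j\right|=O_\pr(\rho_n).
\]
\end{theorem}

\section{Simultaneous Inference}\label{sec:test}

\subsection{Exceedance Counts}

The next bound does not involve the regression model. It uses the correlations only through a spectral norm, and the shift $h$ will absorb the remainder in Theorem \ref{thm:exp}.

\begin{proposition}\label{prop:count}
Let $U=n^{-1/2}\sum_{i=1}^n\zeta_i$, where the $\zeta_i\in\mathbb R^p$ are i.i.d.\ and centered. Assume that $\max_j\|\zeta_{ij}\|_{\psi_1}\lesssim1$, and that $\Gamma=\mathrm{Cov}(\zeta_i)$ has unit diagonal and satisfies $\|\Gamma\|\lesssim1$. Let $p\to\infty$ and $L^5=o(n)$. For a deterministic $h\ge0$ with $h\sqrt L\to0$, put $N(t)=\#\{j:|U_j|\ge t-h\}$. Then
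\[
\sup_{0\le t\le t_p}\frac{N(t)}{pG(t)}\le1+o_\pr(1),\qquad \Prob\{N(\sqrt{2L})>0\}\to0.
\]
\end{proposition}

\subsection{Asymptotic FDP and FDR Control}

Combining the expansion with the count bound gives the main result.

\begin{theorem}\label{thm:fdr}
Under Assumptions \ref{a1}--\ref{a6}, if $L^5=o(n)$, $qs_0=o(\sqrt n/L^{3/2})$ and $s=o(n/L^3)$, then
\[
\mathrm{FDP}\le\alpha+o_\pr(1),\qquad \limsup_{n\to\infty}\mathrm{FDR}\le\alpha .
\]
\end{theorem}

\begin{remark}\label{rem:rates}
Theorem 3 of SMX has the same conclusion and the same condition on $qs_0$. It requires $q\lesssim\sqrt L$, $L^{7+\epsilon}\lesssim n$ and $q^2s=o\{n/(L^3\log^2n)\}$. These imply our conditions $q\lesssim L$, $L^5=o(n)$ and $s=o(n/L^3)$, respectively.
\end{remark}

\subsection{Normality and Power Analysis}

The expansion also recovers Theorems 1 and 4 of SMX, whose sparsity conditions imply $\rho_n=o(1)$ and $\rho_n=o(\sqrt L)$, respectively.

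\begin{corollary}\label{cor}
Let Assumptions \ref{a1}--\ref{a6} hold.
\begin{enumerate}
\item[(i)] If $\rho_n=o(1)$, then for each $j$ we have $\sqrt n(\overline\beta_j-\beta_j)/(\sigma\sqrt{\omega_{jj}})\to N(0,1)$ in distribution and $\omega_{jj}/\tau_j^2\to1$ in probability.
\item[(ii)] Suppose that $\rho_n=o(\sqrt L)$, and that for a fixed $\epsilon>0$ every nonzero coefficient satisfies $|\beta_j|\ge(2+\epsilon)\sigma\sqrt{2\omega_{jj}L/n}$. Then, with probability tending to one, all nonzero coefficients are detected with the correct signs.
\end{enumerate}
\end{corollary}

\appendix
\section{Technical Proofs}\label{app}

\subsection{Standard Facts}\label{app:tools}

Facts (F1)--(F3) are in Chapters 2 and 4 of \citet{vershynin2018}; $c$ and $C$ are absolute constants.

\begin{enumerate}
\item[(F1)] If $(x_i,y_i)$ are i.i.d.\ and $B=\|x_1\|_{\psi_2}\|y_1\|_{\psi_2}$, then $\|x_1y_1\|_{\psi_1}\le B$. Moreover, $|x\trans y-\Ex x\trans y|\le uB$ except with probability $2\exp\{-c\min(u^2/n,u)\}$ (Bernstein's inequality). If the $x_i$ are centered, then for fixed $a\in\mathbb R^n$ we have $|a\trans x|\le u\|a\|\|x_1\|_{\psi_2}$ except with probability $2e^{-cu^2}$.

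\item[(F2)] The unit sphere of $\mathbb R^q$ has a subset $\mathcal N$ of at most $9^q$ points such that $\|w\|\le2\max_{u\in\mathcal N}|u\trans w|$ for all vectors $w$, and $\|M\|\le2\max_{u\in\mathcal N}|u\trans Mu|$ for all symmetric $M$.

\item[(F3)] An $n\times p$ matrix with independent, centered, isotropic rows of sub-Gaussian norm at most $B$ has norm at most $CB^2(\sqrt n+\sqrt p)$, except with probability $2e^{-p}$.

\item[(F4)] $G$ is log-concave on $\mathbb R$. For $t\ge0$ we have $-G'(t)/G(t)\le t+1$ and $G(t)\asymp e^{-t^2/2}/(1+t)$.

\item[(F5)] Let a bounded function $g$ have coefficients $c_m$ in the orthonormal Hermite basis. If $Z,Z'$ are jointly normal and standard with correlation $\varrho\in[-1,1]$, then $\mathrm{Cov}\{g(Z),g(Z')\}=\sum_{m\ge1}c_m^2\varrho^m$ (Mehler's formula).
\end{enumerate}

\subsection{Proof of Proposition \ref{prop:design}}

The assumptions give the deterministic bounds
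\begin{equation}\label{det}
\omega_{jj}\asymp1,\quad \|v_j\|\lesssim1,\quad \|v_j\|_1\lesssim\sqrt s,\quad \|\Psi_j\|\lesssim\sqrt q\lesssim\sqrt L,\quad \|b\|\lesssim\sqrt{L/p},\quad |b_j|\lesssim L/p.
\end{equation}
The last one follows from $b_j=\Psi_j\trans(\Psi\Psi\trans)^{-1}\phi$.

Apply (F1) to all pairs among the vectors $E_k$, $\eta_j$, $Eb$ and $Hu$, $u\in\mathcal N$. There are $p^{O(1)}$ pairs because $q\lesssim L$, and $L=o(n)$. By a union bound, \eqref{ident}, (F2) and (F3), the following hold with probability tending to one for all $j$ and all $k\ne j$:
\begin{gather}
\big|\|E_j\|^2-n(\Sigma_E)_{jj}\big|+\big|\|\eta_j\|^2-n/\omega_{jj}\big|+|\eta_j\trans E_k|\lesssim\sqrt{nL},\label{c1}\\
\|H\trans H-nI_q\|+\|H\trans E_j\|+\|H\trans\eta_j\|\lesssim\sqrt{nL},\label{c2}\\
|\eta_j\trans Eb|\lesssim n|b_j|+\sqrt{nL}\,\|b\|\lesssim L,\qquad \|E\|\lesssim\sqrt p.\label{c3}
\end{gather}
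The rest of the proof is deterministic on this event.

Since $H\Psi$ has rank at most $q$, we have $\|W\|=\Lambda_{q+1}(X)\le\|X-H\Psi\|=\|E\|$. The first identity is $FH\Psi=W-FE$. With \eqref{c2}, it gives
\[
\|FH\|\le\frac{2\|E\|}{\Lambda_q(\Psi)}\lesssim1,\qquad
\Lambda_q(PH)\ge\Lambda_q(H)-\|FH\|\gtrsim\sqrt n .
\]
In particular, the columns of $PH=H-FH$ span the range of $P$. Hence, for every $x\in\mathbb R^n$,
\[
\|Px\|\le\frac{\|(PH)\trans x\|}{\Lambda_q(PH)}\lesssim\frac{\|H\trans x\|+\|x\|}{\sqrt n}.
\]
By \eqref{c1} and \eqref{c2}, $\|PE_k\|+\|P\eta_j\|\lesssim\sqrt L$. The decomposition
\begin{equation}\label{col}
W_k=E_k+FH\Psi_k-PE_k
\end{equation}
now proves (i). It also proves (ii), because for $k\ne j$
\[
|\eta_j\trans W_k|\le|\eta_j\trans E_k|+\|\eta_j\|\|FH\|\|\Psi_k\|+\|P\eta_j\|\|PE_k\|\lesssim\sqrt{nL}.
\]

The second identity is $PXW\trans=PXX\trans F=0$, which holds because $P$ commutes with $XX\trans$. It says that $(PH)\Psi W\trans=-PEW\trans$. Therefore
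\[
\|\Psi W\trans\|\le\frac{\|E\|\|W\|}{\Lambda_q(PH)}\lesssim\frac p{\sqrt n},\qquad
\|Wb\|\le\frac{\|W\Psi\trans\|\|\phi\|}{\Lambda_q(\Psi)^2}\lesssim\sqrt{\frac Ln}.
\]
This proves (iii). \qed

\subsection{Proof of Proposition \ref{prop:lasso}}

Work on the event of the preceding proof, intersected with that of Assumption \ref{a3}. By \eqref{c1} and Proposition \ref{prop:design}(i), for large $n$ we have $(2C_E)^{-1}\le d_k^2\le2C_E$ for all $k$. The optimality conditions for \eqref{lasso} give $|z_j\trans W_k|\le n\lambda_jd_k\lesssim\sqrt{nL}$ for $k\ne j$, which is the second claim.

By Proposition \ref{prop:design}(ii), a large enough $C_\lambda$ ensures $2|\eta_j\trans W_k|\le n\lambda_jd_k$ for all $k\ne j$. Define
\[
w_j=z_j-\eta_j,\qquad r_j=(W-E)v_j,\qquad x=\widehat v_j-v_j,\qquad S=\mathrm{supp}(v_j).
\]
Then $x_j=0$ and $Wx=w_j-r_j$. Also $\|r_j\|\lesssim\sqrt L\,\|v_j\|_1\lesssim\sqrt{sL}$, by Proposition \ref{prop:design}(i). Comparing the values of \eqref{lasso} at $\widehat v_j$ and $v_j$ gives
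\[
\|w_j\|^2-\|r_j\|^2+2\eta_j\trans Wx\le2n\lambda_j\big\{\|(Dx)_S\|_1-\|(Dx)_{S^c}\|_1\big\}.
\]
Since $2|\eta_j\trans Wx|\le n\lambda_j\|Dx\|_1$, it follows that
\[
\|w_j\|^2+n\lambda_j\|(Dx)_{S^c}\|_1\le\|r_j\|^2+3n\lambda_j\|(Dx)_S\|_1 .
\]
If $n\lambda_j\|(Dx)_S\|_1\le\|r_j\|^2$, then $\|w_j\|\le2\|r_j\|$. Otherwise the right side is at most $4n\lambda_j\|(Dx)_S\|_1$. Then $\|x_{S^c}\|_1\le8C_E\|x_S\|_1$, and Assumption \ref{a3} yields
\[
\|w_j\|^2\lesssim\sqrt{nsL}\,\|x_S\|\lesssim\sqrt{sL}\,\|Wx\|\le\sqrt{sL}\,(\|w_j\|+\|r_j\|).
\]
In both cases $\|w_j\|\lesssim\sqrt{sL}$. \qed

\subsection{Proof of Theorem \ref{thm:exp}}

All bounds in this proof are uniform in $j$. Put $\delta=\rho_n/\sqrt L$, so that $\sqrt{sL/n}\le\delta\to0$. By \eqref{c1} and $\|w_j\|+\|r_j\|\lesssim_\pr\sqrt{sL}$, both $\|z_j\|^2$ and $z_j\trans Wv_j=(\eta_j+w_j)\trans(\eta_j+r_j)$ equal $n/\omega_{jj}+O_\pr(n\delta)$. The $j$th coordinate of $v_j$ is $1$, so
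\[
|z_j\trans Wv_j-z_j\trans W_j|\le\|v_j\|_1\max_{k\ne j}|z_j\trans W_k|\lesssim_\pr\sqrt{nsL}\le n\delta .
\]
Using Assumption \ref{a5} as well, we obtain
\begin{equation}\label{den}
\text{each of }\ \ \omega_{jj}\|z_j\|^2/n,\ \ \omega_{jj}z_j\trans W_j/n,\ \ \widehat\sigma/\sigma\ \ \text{ equals }1+O_\pr(\delta).
\end{equation}
This gives the first claim.

Since $Fz_j=z_j$, the definition of $\overline\beta_j$ and \eqref{ident} give
\[
z_j\trans W_j\,(\overline\beta_j-\beta_j)
=\eta_j\trans\xi+w_j\trans\xi+\sum_{k\ne j}z_j\trans W_k(\beta_k-\widehat\beta_k)
+\big(z_j\trans Wb-\eta_j\trans Eb-w_j\trans Eb\big).
\]
The vectors $\eta_j$ and $w_j$ are functions of $(H,E)$, which is independent of $\xi$. Applying (F1) conditionally, with a union bound, gives $\eta_j\trans\xi=O_\pr(\sqrt{nL})$ and $w_j\trans\xi=O_\pr(\sqrt s\,L)$. The sum over $k$ is $O_\pr(qs_0L)$, by Proposition \ref{prop:lasso} and Assumption \ref{a5}. By Proposition \ref{prop:design}(iii), \eqref{det} and \eqref{c3}, the term in parentheses is at most
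\[
\|z_j\|\|Wb\|+|\eta_j\trans Eb|+\|w_j\|\|E\|\|b\|\lesssim_\pr\sqrt L+L+\sqrt s\,L
\]
in absolute value. The right side of the expansion is therefore $\eta_j\trans\xi+O_\pr(\sqrt n\rho_n)$. By \eqref{den},
\[
\frac{\sqrt n(\overline\beta_j-\beta_j)}{\widehat\sigma\tau_j}=\{1+O_\pr(\delta)\}\{U_j+O_\pr(\rho_n)\}.
\]
The second claim follows, because $U_j=O_\pr(\sqrt L)$ and $\delta\sqrt L=\rho_n$. \qed

\subsection{Proof of Proposition \ref{prop:count}}

We begin with the replacement argument in multiplicative form.

\begin{lemma}\label{lem}
Let $x_1,\ldots,x_n$ be i.i.d.\ centered vectors in $\mathbb R^2$ whose coordinates have $\psi_1$-norm at most $B$. Let $Z$ be centered Gaussian with the same, possibly singular, covariance. Let $f:\mathbb R^2\to(0,\infty)$ be bounded and $C^3$, with every partial derivative of order $m\le3$ at most $K^mf$ in absolute value. There are $c,C>0$, depending only on $B$, such that if $1\le K^3\le c\sqrt n$, then
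\[
\left|\frac{\Ex f(n^{-1/2}\sum_ix_i)}{\Ex f(Z)}-1\right|\le\frac{CK^3}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Put $a=K/\sqrt n\le c$ and fix $y\in\mathbb R^2$. The bound on first derivatives gives
\[
e^{-K\|u\|_1}\le f(y+u)/f(y)\le e^{K\|u\|_1}.
\]
Hence $f(y+u)$ differs from its second-order Taylor polynomial at $y$ by at most $K^3\|u\|_1^3e^{K\|u\|_1}f(y)$. The first two moments of $x_1$ and $Z$ agree. For small $c$, it follows that
\[
\big|\Ex f(y+x_1/\sqrt n)-\Ex f(y+Z/\sqrt n)\big|\lesssim a^3f(y),\qquad
\Ex f(y+Z/\sqrt n)\ge f(y)\,\Ex e^{-a\|Z\|_1}\ge\tfrac12f(y).
\]
So $\Ex f(y+x_1/\sqrt n)=\{1+O(a^3)\}\Ex f(y+Z/\sqrt n)$, uniformly in $y$. Now replace the $x_i$ one at a time by independent copies of $Z$, conditioning at each step on the other summands. The expectation changes in total by a factor $\{1+O(a^3)\}^n=1+O(K^3/\sqrt n)$.
\end{proof}

\medskip\noindent\textbf{Step 1: Smoothing.}
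Let $K=\sqrt L\,(n/L^5)^{1/12}$ and $\theta=K^3/\sqrt n$. Then $K/\sqrt L\to\infty$ and $L\theta=(L^5/n)^{1/4}\to0$. Increasing $h$ only increases $N$. After replacing $h$ by $h\vee(K\sqrt L)^{-1/2}$, we may thus assume that $Kh\to\infty$, while still $h\sqrt L\to0$.

With $\ell(x)=1/(1+e^{-x})$, define for $0\le t\le\sqrt{2L}$
\[
g_t(x)=\ell\{K(x-t+2h)\}+\ell\{K(-x-t+2h)\},\qquad M_t=\sum_{j=1}^pg_t(U_j).
\]
The function $g_t$ is even and takes values in $(0,2)$. It is at least $\ell(Kh)$ when $|x|\ge t-h$, so
\begin{equation}\label{major}
N(t)\le M_t/\ell(Kh),\qquad \ell(Kh)\to1 .
\end{equation}
From $\ell'=\ell(1-\ell)$, $\ell''=\ell'(1-2\ell)$ and $\ell'''=\ell'(1-6\ell+6\ell^2)$ we get $|g_t^{(m)}|\le K^mg_t$ for $m\le3$. Lemma \ref{lem} therefore applies to $f(x,y)=g_t(x)$ and to $f(x,y)=g_t(x)g_t(y)$.

\medskip\noindent\textbf{Step 2: Two moments.}
All bounds here are uniform in $t\in[0,\sqrt{2L}]$. Let $Z\sim N(0,\Gamma)$, and let $V$ be an independent variable with distribution function $\ell$. By (F4), $G(t+u)\le G(t)e^{(t+1)|u|}$ for all real $u$. Since $(t+1)h\to0$ and $(t+1)/K\to0$,
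\[
\mu_t:=\Ex g_t(Z_1)=\Ex G(t-2h+V/K)\le G(t)\,\Ex e^{(t+1)(2h+|V|/K)}=\{1+o(1)\}G(t).
\]
As $g_t$ is even, its first Hermite coefficient vanishes. By (F5),
\[
\mathrm{Cov}\{g_t(Z_j),g_t(Z_k)\}\le\Gamma_{jk}^2\,\Ex g_t(Z_1)^2\le2\Gamma_{jk}^2\mu_t .
\]
Also $\sum_{j,k}\Gamma_{jk}^2\le p\|\Gamma\|^2\lesssim p$. Applying Lemma \ref{lem} to each pair $(U_j,U_k)$, including $j=k$, gives
\[
\Ex M_t=\{1+O(\theta)\}p\mu_t,\qquad
\Ex M_t^2\le\{1+O(\theta)\}\{(p\mu_t)^2+O(p\mu_t)\}.
\]
Consequently,
\begin{equation}\label{mom}
\Ex M_t\le\{1+o(1)\}pG(t),\qquad \mathrm{Var}(M_t)\lesssim\theta\{pG(t)\}^2+pG(t).
\end{equation}
By (F4), $pG(\sqrt{2L})\asymp L^{-1/2}$. The second claim of the proposition follows from \eqref{major}, \eqref{mom} and Markov's inequality.

\medskip\noindent\textbf{Step 3: A geometric grid.}
Fix $\epsilon\in(0,1)$. Let $\mathcal T$ be the set of $u\in[0,t_p]$ such that $G(u)=(1+\epsilon)^{-m}$ for some integer $m\ge0$. By (F4), $pG(t_p)\asymp\sqrt L$. Hence $|\mathcal T|\lesssim L/\epsilon$, and summing a geometric series gives $\sum_{u\in\mathcal T}1/\{pG(u)\}\lesssim1/(\epsilon\sqrt L)$. For large $n$, \eqref{mom} and Chebyshev's inequality yield
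\[
\sum_{u\in\mathcal T}\Prob\{M_u>(1+2\epsilon)pG(u)\}\lesssim\epsilon^{-3}(L\theta+L^{-1/2})\to0 .
\]
Given $t\in[0,t_p]$, let $u$ be the largest point of $\mathcal T$ not exceeding $t$. Then $N(t)\le N(u)$ and $G(u)\le(1+\epsilon)G(t)$. By \eqref{major}, with probability tending to one,
\[
N(t)\le\frac{(1+\epsilon)(1+2\epsilon)}{\ell(Kh)}\,pG(t)\qquad\text{for all }t\in[0,t_p].
\]
Since $\epsilon$ is arbitrary, the first claim follows. \qed

\subsection{Proof of Theorem \ref{thm:fdr}}

The variables $U_j$ of Section \ref{sec:stat} have the form required in Proposition \ref{prop:count}, with $\zeta_{ij}=\sqrt{\omega_{jj}}\,(\eta_j)_i\,\xi_i/\sigma$. Indeed, their $\psi_1$-norms are bounded by (F1). By \eqref{ident}, $\Gamma_{jk}=\omega_{jk}/\sqrt{\omega_{jj}\omega_{kk}}$, so $\|\Gamma\|\le C_E^2$.

The sparsity conditions say that $\rho_n\sqrt L\to0$. Thus $h=(\rho_n/\sqrt L)^{1/2}$ satisfies $\rho_n=o(h)$ and $h\sqrt L\to0$. By Theorem \ref{thm:exp}, with probability tending to one, $|T_j|\le|U_j|+h$ for all $j$ with $\beta_j=0$. On this event there are at most $N(\widehat t\,)$ false rejections.

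If the set in \eqref{that} is empty, the number of false rejections is then at most $N(\sqrt{2L})$. Otherwise $\widehat t\le t_p$, and $pG(\widehat t\,)\le\alpha\,(R(\widehat t\,)\vee1)$ because $G$ is continuous and $R$ is nonincreasing. In either case, on the same event,
\[
\mathrm{FDP}\le\mathbb I\{N(\sqrt{2L})>0\}+\alpha\sup_{0\le t\le t_p}\frac{N(t)}{pG(t)}.
\]
By Proposition \ref{prop:count}, the right side is at most $\alpha+o_\pr(1)$. Since $0\le\mathrm{FDP}\le1$, the bound on the FDR follows. \qed

\subsection{Proof of Corollary \ref{cor}}

Part (i) follows from Theorem \ref{thm:exp}, \eqref{den} and Lyapunov's central limit theorem for $U_j$.

For (ii), put $u=\sqrt{2L}=o(\sqrt n)$. The summands of $U_j$ are centered and sub-exponential with unit variance, so $\Ex e^{\pm uU_j}=\exp\{u^2/2+O(u^3/\sqrt n)\}$. Markov's inequality and a union bound give $\max_j|U_j|\le(1+\epsilon/2)u$ with probability tending to one. By Theorem \ref{thm:exp}, uniformly over $j$ with $\beta_j\ne0$,
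\[
\mathrm{sign}(\beta_j)\,T_j\ge\{(2+\epsilon)-(1+\epsilon/2)-o_\pr(1)\}\,u .
\]
With probability tending to one this exceeds $u$, and $u\ge\widehat t$. \qed

\subsection{The Constant in the Penalty}\label{app:lambda}

This section supports Remark \ref{rem:ass} and is not used above. Take $p=n$, $q=1$, standard Gaussian $E$, and $\lambda_j=\frac12\sqrt{L/n}$. If $\lambda_j\asymp\sqrt{L/n}$ allowed this choice, Corollary 1 of SMX would give $\|\widehat\gamma_1\|_1\lesssim_\pr L^2\sqrt{L/n}$.

The proof of Proposition \ref{prop:design} does not involve the penalties. With $q=1$, \eqref{col} gives $W_k\trans W_l=E_k\trans E_l+O_\pr(\sqrt n)$ uniformly in $k,l$. The asserted bound on $\widehat\gamma_1$ and the optimality conditions would then imply
\[
|E_k\trans E_1-n\widehat\gamma_{1,k}|\le\{1/2+o_\pr(1)\}\sqrt{nL}\qquad\text{uniformly in }k\ne1 .
\]
Given $E_1$, the variables $E_k\trans E_1/\|E_1\|$, $k\ne1$, are independent and standard normal. So with probability tending to one, at least $p^{1/3}$ indices satisfy $|E_k\trans E_1|\ge\sqrt{nL}$. This forces $\|\widehat\gamma_1\|_1\ge p^{1/3}\sqrt{L/n}/3$, a contradiction. The notation of SMX must therefore include a lower bound on the constant, as their Proposition 2 states.

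\begin{thebibliography}{99}

\bibitem[Benjamini and Hochberg(1995)]{bh1995}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. {\em J. R. Stat. Soc. B}, 57:289--300.

\bibitem[Beyhum and Striaukas(2023)]{beyhum2023}
Beyhum, J. and Striaukas, J. (2023). Testing for sparse idiosyncratic components in factor-augmented regression models. arXiv:2307.13364.

\bibitem[Bickel et~al.(2009)]{bickel2009}
Bickel, P.~J., Ritov, Y., and Tsybakov, A.~B. (2009). Simultaneous analysis of Lasso and Dantzig selector. {\em Ann. Stat.}, 37:1705--1732.

\bibitem[{\'C}evid et~al.(2020)]{cevid2020}
{\'C}evid, D., B{\"u}hlmann, P., and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. {\em J. Mach. Learn. Res.}, 21(232):1--41.

\bibitem[Chatterjee(2006)]{chatterjee2006}
Chatterjee, S. (2006). A generalization of the Lindeberg principle. {\em Ann. Probab.}, 34:2061--2076.

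\bibitem[Chernozhukov et~al.(2013)]{cck2013}
Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. {\em Ann. Stat.}, 41:2786--2819.

\bibitem[Delattre and Roquain(2016)]{delattre2016}
Delattre, S. and Roquain, E. (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. {\em Bernoulli}, 22:302--324.

\bibitem[Dobriban(2026)]{dobriban2026}
Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

\bibitem[Eichelsbacher and L{\"o}we(2017)]{el2017}
Eichelsbacher, P. and L{\"o}we, M. (2017). Lindeberg's method for moderate deviations and random summation. arXiv:1705.03837.

\bibitem[Fan et~al.(2013)]{fan2013}
Fan, J., Liao, Y., and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. {\em J. R. Stat. Soc. B}, 75:603--680.

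\bibitem[Fan et~al.(2022)]{fan2024}
Fan, J., Lou, Z., and Yu, M. (2022). Are latent factor regression and sparse regression adequate? arXiv:2203.01219.

\bibitem[Gebelein(1941)]{gebelein1941}
Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. {\em Z. Angew. Math. Mech.}, 21:364--379.

\bibitem[Guo et~al.(2022)]{guo2022}
Guo, Z., {\'C}evid, D., and B{\"u}hlmann, P. (2022). Doubly debiased Lasso: high-dimensional inference under hidden confounding. {\em Ann. Stat.}, 50:1320--1347.

\bibitem[Lindeberg(1922)]{lindeberg1922}
Lindeberg, J.~W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. {\em Math. Z.}, 15:211--225.

\bibitem[Liu(2013)]{liu2013}
Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. {\em Ann. Stat.}, 41:2948--2978.

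\bibitem[Schwartzman and Lin(2011)]{schwartzman2011}
Schwartzman, A. and Lin, X. (2011). The effect of correlation in false discovery rate estimation. {\em Biometrika}, 98:199--214.

\bibitem[Shang and Guo(2026)]{shang2026}
Shang, Z. and Guo, W. (2026). A dimension-free bound on the FDR of the Benjamini--Hochberg procedure under slowly decaying Gaussian correlations. arXiv:2611.32898.

\bibitem[Sun et~al.(2024)]{smx}
Sun, Y., Ma, L., and Xia, Y. (2024). A decorrelating and debiasing approach to simultaneous inference for high-dimensional confounded models. {\em J. Am. Stat. Assoc.}, 119:2857--2868. arXiv:2208.08754.

\bibitem[van~de Geer et~al.(2014)]{van2014}
van~de Geer, S., B{\"u}hlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. {\em Ann. Stat.}, 42:1166--1202.

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R. (2018). {\em High-Dimensional Probability}. Cambridge University Press.

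\bibitem[Wedin(1972)]{wedin1972}
Wedin, P.-{\AA}. (1972). Perturbation bounds in connection with singular value decomposition. {\em BIT}, 12:99--111.

\bibitem[Wei(2026)]{wei2026}
Wei, Z. (2026). Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

\bibitem[Zhang and Zhang(2014)]{zhang2014}
Zhang, C.-H. and Zhang, S.~S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\em J. R. Stat. Soc. B}, 76:217--242.

\end{thebibliography}

\end{document}
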